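# The Spectrum Decides When Detours Pay: The Capacity of Active Localization on Gaussian Maps

Claude

*Autonomous unpublished manuscript*

## Abstract

A vehicle released at an unknown position can match its camera against a stale map while flying straight, or it can maneuver for information. We determine how much maneuvering is worth on an isotropic Gaussian map whose covariance is a mildly regular mixture of Gaussians, assuming exact motion and independent Gaussian discrepancy in each frame. With $N$ possible starts, the best policy needs $(1+o(1))\log N/R_\star$ steps, where $R_\star$ is the largest information rate of a fixed route. Feedback and knowledge of the map do not improve this rate. For per-frame signal-to-noise ratio at most one, we evaluate $R_\star$ up to absolute constants for every spectrum in the class. It is the straight-flight rate plus an explicit term quadratic in log signal-to-noise ratio, which is attained by excursions over Cantor sets. For completely monotone covariances, straight flight is exactly rate-optimal at every noise level. In the Matérn family it is rate-optimal at all length scales and noise levels if and only if $\nu\le1/2$. On squared-exponential terrain, the speedup from detours is unbounded in the length scale. Finally, on finitely dependent non-Gaussian maps with finite alphabets and bounded motion noise, steering by an unrelated map gives a coarse fix nearly as well as steering by the true one.

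## 1. Introduction

A UAV without GPS finds itself by comparing what it sees with reference imagery. Its designer must decide whether it should ever leave its course to gather better evidence.

Gao, Lanier, Xing and Jacobs [1] report that four active-localization mechanisms fail to improve on goal-directed flight. They explain this through the *margin* $D(p,\Delta)$, the expected evidence that a view at $p$ supplies against the hypothesis $p+\Delta$. Their bound on the speedup from a detour requires a positive lower bound on $D$ and degrades with $D_{\max}/D_{\min}$. They leave open the regime in which the margin varies sharply.

A Gaussian map lies in that regime. Its margin has infimum zero and no upper bound, so a vehicle that knew where to look could collect evidence arbitrarily fast. A lost vehicle does not know where to look. We must therefore determine how much a policy can exploit a known map before it is localized, and then optimize over all routes.

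We do both, in the model of Sec. 3: an isotropic Gaussian map, independent frame noise, exact motion, and a start drawn from $N$ grid points. The value of a detour turns out to be set by the power spectrum. Two terrains with the same distribution of margins against distant hypotheses can offer no speedup and an arbitrarily large one. Our contributions are:

- **A capacity theorem.** The optimal localization time is $(1+o(1))\log N/R_\star$ (Thm. 1). Any constant fraction earlier, every policy fails with probability tending to one, including policies that plan on the full map and posterior.
- **A spectral law for the value of detours.** For per-frame signal-to-noise ratio $s\le1$, we give a formula for $R_\star$ that is correct within absolute constants for every admissible spectrum (Thm. 2). An explicit route attains it.
- **Exact conditions for straight flight.** A straight line is the most informative route of every length if the covariance is completely monotone. The same holds if it decays fast enough and the map is sufficiently stale (Thm. 3). The Matérn threshold is $\nu=1/2$ (Cor. 1).
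- **An ablation theorem beyond Gaussian maps.** For finitely dependent terrain, finite alphabets and bounded evidence, replacing the planner's map by an independent one costs a factor $n^{12}$ in the number of starts that can be coarsely resolved in $n$ steps (Thm. 4). Motion noise and persistent map change are allowed.

## 2. Related Work

**Active Localization.** Choosing motions to reduce pose uncertainty goes back to Burgard et al. [2], and recent planners for scalar fields optimize local Fisher information [3]. Worst-case theory gives hardness and approximation results for noiseless maps [4]. Active hypothesis testing gives general bounds in terms of divergences [5]. None of these evaluates the advantage over straight flight on random terrain. The closest statement is the cap in [1], which is vacuous for our maps.

**Identification Capacity.** Identifying one of $N$ independent records takes $\log N$ divided by a mutual information [6]. Our records overlap, and the observer chooses which symbols to read after seeing the database. We borrow the information-density converse [7], the chi-square argument of Cover and Pombra [8], and the idea that soft covering is strong enough to survive an exponential union bound [9].

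**Informative Path Planning.** Maximizing Gaussian-process information along a path is a standard algorithmic problem [10]. Feedback is known not to help when mapping an *unknown* Gaussian field with known covariance [11]. That argument does not cover localization, where the planner knows the field and the posterior is a mixture. The usual information-gain bounds [12] impose no travel constraint. We know of no earlier two-sided formula for information per unit of travel.

**Mobile Sampling.** Gröchenig et al. [13] show that bandlimited fields can be sampled along paths of arbitrarily low density if stability is sacrificed. Our route exploits the same freedom, and noise determines how much instability it can afford. Its analysis uses the classical Vandermonde reduction for periodic nonuniform sampling and the positive logarithmic capacity of Cantor sets. The matching upper bound uses an elementary form of Jones's square-summability of flatness [14].

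## 3. Problem Statement

The reference map $M$ is a centered Gaussian field on $\mathbb R^2$ with covariance $K(|x-y|)$. The vehicle knows all of $M$. Its start $X$ is uniform on an arbitrary set $\Omega\subset\mathbb Z^2$ of $N$ points, independently of $M$. A *route* is a sequence $\gamma_1=0,\gamma_2,\dots,\gamma_n$ in $\mathbb R^2$ with $|\gamma_{t+1}-\gamma_t|\le1$. The observations are
$$z_t=\sqrt s\,M(X+\gamma_t)+\xi_t,$$
with independent standard normal $\xi_t$. A view has correlation $\sqrt{s/(1+s)}$ with the map, so small $s$ means a stale map. A *policy* chooses each $\gamma_t$ from $M$ and the earlier observations, and finally guesses $X$.

**Assumption 1 (Terrain).** $K(r)=\int e^{-\omega^2r^2/2}\mu(d\omega)$ for a probability measure $\mu$ on $(0,\infty)$. For some $\alpha\in(0,1)$, $K(r)=O(r^{-\alpha})$ as $r\to\infty$ and $1-K(r)=O(r^\alpha)$ as $r\to0$.

This covers the Matérn, squared-exponential and rational-quadratic families, and we assume it through Sec. 6. The planar spectral density $f$, defined by $K(|x|)=\int e^{\mathrm ik\cdot x}f(|k|)\,dk$, is continuous and decreasing on $(0,\infty)$. The *radial spectrum* $F(k)=2\pi kf(k)$ is a probability density with $F(k)\le2/k$.

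Fix $\eta\in(0,1)$. Let $T_\star$ be the least $n$ for which some policy succeeds with probability at least $1-\eta$, over $M$, $X$ and $\xi$. Let $T_{\rm line}$ be the same quantity for unit-speed flight on a fixed heading.

For a route, put $K_\gamma=(K(|\gamma_t-\gamma_{t'}|))_{t,t'}$ and
$$\mathcal I(\gamma)=\tfrac12\log\det(I+sK_\gamma).$$
Let $\mathcal I_n^\star$ be its maximum over $n$-point routes and $\mathcal I_n^{\rm line}$ its value on the line. By Fischer's determinant inequality both sequences are subadditive, so the rates
$$R_\star=\lim\mathcal I_n^\star/n,\qquad R_{\rm line}=\lim\mathcal I_n^{\rm line}/n$$
exist. With $S(k)=2\pi\int f(\sqrt{k^2+y^2})\,dy$, Szegő's theorem gives
$$R_{\rm line}=\frac1{4\pi}\int_0^{2\pi}\log\Big(1+s\sum_{m\in\mathbb Z}S(\theta+2\pi m)\Big)d\theta>0.\tag{1}$$

## 4. Method

### 4.1 Reference-Map Localization

Fix an $n$-point route. Let $p_x$ be the density of $z$ given $M$ and $X=x$. Let $q=\mathbb E_Mp_x$, the centered Gaussian density with covariance $A=I+sK_\gamma$. Score each start by
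$$\iota(x)=\log\frac{p_x(z)}{q(z)}.$$
With $Q=z^\top A^{-1}z$, the true start scores
$$\iota(X)=\tfrac12\log\det A+\tfrac12(Q-|\xi|^2).\tag{2}$$

Put $w=\sqrt n\log n$. After flying the route, retain the starts with $\iota(x)\ge\mathcal I(\gamma)-w$. Then fly straight for $\lceil\sqrt n\rceil$ steps, and output the retained start with the least squared residual on this last leg.

### 4.2 Cantor Excursions

Let $s\le1$. For each *level* $h=0,1,\dots$, define
$$\Lambda_h=\sup\{k>0:\ sF(k)\ge e^{2^h}\},\qquad a_h=4^h\Lambda_h,$$
with $\sup\emptyset=0$. Then $\Lambda_h\le2e^{-2^h}$, and $sF(\Lambda_h)=e^{2^h}$ whenever $\Lambda_h>0$. List the $a_h$ in decreasing order as $a_1^*\ge a_2^*\ge\cdots$, breaking ties arbitrarily.

Consider a level with $a_h>0$ and rank $i$ in this list, and write $\lambda=2^h$, $\Lambda=\Lambda_h$. Call it *active* if $\lambda\ge90\log(1+i)$. For an active level, let $j$ be the largest power of two not exceeding $\lambda/(90\log(1+i))$, and set
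$$L=\frac{2\pi j}{\Lambda},\qquad \varepsilon=\frac1{(1+i)^2},\qquad P=\Big\{\varepsilon L\sum_{d=1}^{\log_2j}\sigma_d5^{-d}:\ \sigma_d\in\{0,1\}\Big\}.$$

Choose finitely many active levels. The vehicle flies along the first coordinate axis. For each chosen level, whenever it reaches $(mL,0)$ with $m=1,2,\dots$, it tours the $j^2$ points of $(mL,0)+P\times P$. It observes each point $\lceil\varepsilon L/j^2\rceil$ times and returns to the axis. Points are visited in lexicographic order of their successive digit pairs.

## 5. Theoretical Analysis

We first show that $R_\star$ governs every policy. We then evaluate it, and identify two regimes in which it equals $R_{\rm line}$.

### 5.1 Localization Capacity

**Setup.** In this subsection constants may depend on $K$ and $s$, and $n$ is large. Put $b=n^{6/\alpha}$. We use the notation $p_x,q,A,Q,\iota$ for any $t\le n$ offsets of norm at most $n$. We also allow the gain $\sqrt s$ of the last observation to be multiplied by some $\theta\in[0,1]$. Eq. (2) remains valid.

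**Lemma 1 (Distant starts decouple).** *Fix the offsets, $\theta$, and a vector $z$ with $Q\le3n$. If $m\le n^2$ and $x_1,\dots,x_m$ are pairwise more than $b$ apart, then $\mathbb E_M\prod_{l\le m}e^{\iota(x_l)}\le2^m$.*

*Proof.* The quantity $\mathbb E_M\prod_lp_{x_l}(z)$ is a centered Gaussian density evaluated at $(z,\dots,z)$. Its covariance is $A^{\oplus m}+E$, where $\|E\|\le sn^3K(b-2n)\le n^{-2}$. Since $A\succeq I$, this covariance lies between $(1-n^{-2})A^{\oplus m}$ and $(1+n^{-2})A^{\oplus m}$. The density divided by $q(z)^m$ is therefore at most $(1-n^{-2})^{-mn/2}e^{mQ/(2n^2)}\le2^m$. ∎

**Theorem 1 (Capacity).** *For every $s>0$, the following hold as $n\to\infty$, uniformly in $\Omega$, the policy and the route.*

*(i) If a policy flies only $n$-point routes with $\mathcal I(\gamma)\le\bar{\mathcal I}$, and $\log N\ge\bar{\mathcal I}+3w$, it succeeds with probability $o(1)$.*

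*(ii) If $\log N\le\mathcal I(\gamma)-2w$, the method of Sec. 4.1 succeeds with probability $1-o(1)$.*

*Consequently, as $N\to\infty$,*
$$T_\star=(1+o(1))\frac{\log N}{R_\star},\qquad T_{\rm line}=(1+o(1))\frac{\log N}{R_{\rm line}}.$$

*Proof of (i).* By conditioning on its private randomness, we may take the policy to be deterministic. Put $u=\bar{\mathcal I}+2w$, so that $e^u/N\le e^{-w}$. A policy might use the map to make $Q$ in Eq. (2) unusually large. The main task is to exclude this.

**Rounding.** Kolmogorov's continuity theorem and a union bound over $O(n^2)$ squares show that, with probability $1-o(1)$, the disc of radius $n$ about $X$ satisfies
$$|M|\le n,\qquad |M(x)-M(y)|\le n|x-y|^{\alpha/4}\quad(|x-y|\le1).$$
Move each observation to the nearest offset in $n^{-12/\alpha}\mathbb Z^2$. On this event each conditional mean changes by $O(n^{-2})$, so the two experiments can be coupled to agree with probability $1-o(1)$. Entries of $K_\gamma$ change by $O(n^{-6})$, so $\mathcal I(\gamma)\le\bar{\mathcal I}+1$ after rounding. We work with the rounded experiment, which has $e^{O(n\log n)}$ possible routes.

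Let $\mathcal G$ be the event that $|M|\le n$ on the disc and that, for all $t\le n$, $|\xi_t|\le\log n$ and $|\sum_{t'\le t}\xi_{t'}^2-t|\le w$. Then $\mathbb P(\mathcal G)=1-o(1)$.

**Crossing a window.** Let $Q_{t,\theta}$ be the statistic $Q$ for the data
$$\big(z_1,\dots,z_{t-1},\ \theta\sqrt s\,M(X+\gamma_t)+\xi_t\big).$$
We have $Q_{t,0}=Q_{t-1,1}+\xi_t^2$, with $Q_{0,1}=0$. On $\mathcal G$ we also have $|\partial_\theta Q_{t,\theta}|=O(n^4)$, because $|z|=O(n^{3/2})$, $\|A^{-1}\|\le1$ and $\|\partial_\theta A\|=O(n)$.

Let $\theta$ run over multiples of $n^{-4}$, and order the $O(n^5)$ pairs $(t,\theta)$ lexicographically. On $\mathcal G$, the sequence $Q_{t,\theta}-t$ starts at zero and has increments smaller than $w$. If it reaches $w$, some pair therefore satisfies
$$Q_{t,\theta}-t\in[w,2w]\quad\text{and}\quad\iota(X)\le u.\tag{3}$$
The second condition follows from Eq. (2), since reducing a gain or dropping observations cannot increase $\det A$.

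**Each crossing is unlikely.** Fix $(t,\theta)$ and set
$$\Phi=\frac1N\sum_{x\in\Omega}e^{\iota(x)}\mathbf 1\{\iota(x)\le u\}.$$
First fix a route and $z$ with $Q\le3n$. Expand $\Phi^m$ over tuples of starts, with $m=n^2$. Call an entry *fresh* if it is more than $b$ from all earlier entries. Any other entry has at most $9mb^2$ possible values and contributes at most $e^u$. Applying Lemma 1 to the fresh entries gives
$$\mathbb E_M\Phi^m\le(2+9mb^2e^u/N)^m\le3^m.$$
Hence $\mathbb E_M[\Phi\mathbf 1\{\Phi>6\}]\le6\cdot2^{-n^2}$.

Given $M$, the probability of (3) is
$$\int q(z)\,\Phi\,\mathbf 1\{Q-t\in[w,2w]\}\,dz,$$
where the route is now the one the policy selects on seeing $z$. For this causal choice, $q$ is a product of Gaussian one-step predictive densities. It is thus a probability density under which the standardized innovations are independent standard normals. Their sum of squares is $Q$, so $Q\sim\chi_t^2$ under $q$.

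Use $\Phi\le6+\Phi\mathbf 1\{\Phi>6\}$. In the second term, sum over all rounded routes before averaging over $M$. This gives
$$\mathbb P(\text{(3) holds})\le6e^{-w^2/(8n)}+e^{O(n\log n)}2^{-n^2}.$$
The sum over all pairs is $o(1)$. With probability $1-o(1)$ we therefore have $Q_{n,1}<n+w$, and the final score satisfies $\iota(X)\le u$.

**Decision.** If $\hat x(z)$ is the output, then
$$\mathbb P(\text{success},\ \iota(X)\le u)=\frac1N\,\mathbb E_M\!\int q(z)\,e^{\iota(\hat x)}\mathbf 1\{\iota(\hat x)\le u\}\,dz\le\frac{e^u}N.\tag{4}$$
This proves (i).

*Proof of (ii).* Put $u=\mathcal I(\gamma)-w$. For a fixed route, both $Q$ and $|\xi|^2$ have law $\chi_n^2$. With probability $1-o(1)$, $X$ is therefore retained and $Q\le3n$. If $|x-x_0|>b$, Lemma 1 gives
$$\mathbb P(\iota(x)\ge u,\ Q\le3n\mid X=x_0)\le e^{-u}\!\int_{Q\le3n}\!q\;\mathbb E_Me^{\iota(x)+\iota(x_0)}\,dz\le4e^{-u}.$$
Since $Ne^{-u}\le e^{-w}$, with probability $1-o(1)$ all retained starts are within $b$ of $X$.

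The last leg has $m=\lceil\sqrt n\rceil$ points. For $\Delta\in\mathbb Z^2\setminus\{0\}$, let $V$ be the vector of differences $M(p)-M(p+\Delta)$ along it, and let $\Sigma$ be its covariance. The probability that $X+\Delta$ fits this leg at least as well as $X$ is at most
$$\mathbb Ee^{-s|V|^2/8}=\det(I+s\Sigma/4)^{-1/2}.$$
We have $\operatorname{tr}\Sigma\ge2m(1-K(1))$. Bounding row sums gives $\|\Sigma\|\le8\sum_{t=0}^mK(t)=O(m^{1-\alpha})$, uniformly in $\Delta$. As $\log(1+x)\ge x/(1+x)$, the probability is at most $e^{-cm^\alpha}$. A union bound over $|\Delta|\le b$ proves (ii).

The asymptotics follow by applying (i) and (ii) with $n\sim(1\mp\delta)\log N/R$, for $R=R_\star$ or $R_{\rm line}$, and letting $\delta\to0$. ∎

### 5.2 The Spectral Law

In this subsection $s\le1$. The constants $c,C>0$, and those implicit in $\asymp$, are absolute. The first lemma says that a route is nearly straight at most scales. The second says that a short Cantor tour nevertheless samples a two-dimensional band.

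Take $n$ to be a power of two, and extend the route by repeating its last step. For a dyadic block $B$ of $2^m$ steps, let $\beta(B)\in[0,1]$ be $2^{-m}$ times the largest distance between $\gamma_t$ and the linear interpolant of the block's endpoints at time $t$. Let $\bar\beta_m$ be the root mean square of $\beta(B)$ over these blocks.

**Lemma 2 (Flatness budget).** *Every route satisfies $\sum_m\bar\beta_m^2\le12$.*

*Proof.* Let $\delta(B)$ be half the difference between the mean velocities on the two halves of $B$. Let $d_m$ be the root mean square of $|\delta(B)|$ over blocks of length $2^m$. Orthogonality of the Haar system gives $\sum_md_m^2\le1$.

Inserting the midpoint of a block $B'$ changes the interpolant by at most $|B'||\delta(B')|$. Therefore
$$\beta(B)\le\sum_{l=0}^{m-1}2^{-l}\max_{B'\subset B,\ |B'|=2^{m-l}}|\delta(B')|.$$
Bound each maximum by the $\ell^2$ norm of its $2^l$ terms. Minkowski's inequality gives $\bar\beta_m\le\sum_l2^{-l/2}d_{m-l}$. Young's inequality then gives $\sum\bar\beta_m^2\le(1-2^{-1/2})^{-2}<12$. ∎

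**Lemma 3 (Conditioning of an excursion).** *For an active level, the covariance matrix of $M$ on any finite subset of $(P+L\mathbb Z)\times P$ is at least $f(\Lambda)\Lambda^2(\varepsilon/100)^{4j}I$.*

*Proof.* Put $\zeta_p=e^{2\pi\mathrm ip/L}$ for $p\in P$. Exactly $j2^{-d}$ points $p'$ first differ from $p$ in digit $d$, and each satisfies $|\zeta_p-\zeta_{p'}|\ge\varepsilon5^{-d}$. Hence
$$\prod_{p'\ne p}|\zeta_p-\zeta_{p'}|\ge(\varepsilon/25)^j.$$
Each Lagrange polynomial for these nodes thus has coefficients of $\ell^1$ norm at most $(50/\varepsilon)^j$. These coefficients form the inverse of the Vandermonde matrix $(\zeta_p^m)_{0\le m<j,\,p\in P}$. Its least singular value $\sigma$ therefore satisfies $\sigma^2\ge(\varepsilon/50)^{2j}/j$.

Let $(c_x)$ be finitely supported on $P+L\mathbb Z$. Write $k\in[0,\Lambda)$ as $k_0+2\pi m/L$, with $0\le k_0<2\pi/L$ and $0\le m<j$. Then
$$\sum_xc_xe^{\mathrm ikx}=\sum_{p\in P}\zeta_p^m\sum_{l\in\mathbb Z}c_{p+lL}\,e^{\mathrm ik_0(p+lL)}.$$
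Sum the squared modulus over $m$, and integrate over $k_0$ using Parseval's identity:
$$\frac1\Lambda\int_0^\Lambda\Big|\sum_xc_xe^{\mathrm ikx}\Big|^2dk\ge\frac{\sigma^2}j\sum_x|c_x|^2\ge(\varepsilon/100)^{2j}\sum_x|c_x|^2.$$
Modulating the coefficients moves the interval to $[-\Lambda/2,\Lambda/2]$. Apply this inequality in each coordinate, and use $f(|k|)\ge f(\Lambda)$ on $[-\Lambda/2,\Lambda/2]^2$. ∎

**Theorem 2 (Spectral law).** *Let $K$ satisfy Assumption 1, let $s\le1$, and define*
$$J=\int_0^\infty\log(1+sF(k))\,dk,\qquad H=\sum_{i\ge1}\frac{a_i^*}{\log(1+i)}.$$
*Then $R_{\rm line}\asymp J$ and $R_\star\asymp J+H$. Hence, with absolute constants,*
$$\lim_{N\to\infty}\frac{T_{\rm line}}{T_\star}\asymp1+\frac HJ.$$

*Proof.* **Preliminary bounds.** On $[\Lambda_h/2,\Lambda_h]$ we have $sF\ge e^{2^h}/2$, so $\log(1+sF)\ge2^{h-1}$. A finite sum of distinct powers of two is at most twice its largest term. Thus $\sum_h2^h\mathbf 1_{[\Lambda_h/2,\Lambda_h]}\le4\log(1+sF)$ on $(0,\infty)$, and integration gives
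$$\sum_h2^h\Lambda_h\le8J.\tag{5}$$

The function $S$ decreases on $(0,\infty)$ and has integral $\pi$ there, so $s\sum_{m\ge1}S(\theta+2\pi m)\le1/2$. The integrand in Eq. (1) is therefore at least $\frac13\sum_{m\ge0}\log(1+sS(\theta+2\pi m))$. Restricting the integral defining $S$ to $|y|\le k$ gives $S(k)\ge F(2k)$. Hence
$$R_\star\ge R_{\rm line}\ge J/(24\pi).\tag{6}$$

**Upper bound.** The function $G\mapsto\log\det(I+G)$ is subadditive on positive semidefinite matrices and is at most the trace. We may therefore split the spectrum into bands and add their contributions.

On $|k|>\Lambda_0$ we have $sF<e$, so the trace bound gives at most $CnJ$. Fix a level $h_0$. The band $|k|\le\Lambda_{h_0+1}$ contributes at most $n$ times its spectral mass, which tends to zero as $h_0\to\infty$.

It remains to treat the bands $\Lambda_{h+1}<|k|\le\Lambda_h$ with $h\le h_0$ and $\Lambda_h>0$. Write $\lambda=2^h$ and $\Lambda=\Lambda_h$. Since $sF<e^{2\lambda}$ on this band, $s$ times its mass is at most $\Lambda e^{2\lambda}$. Choose $m=m(h)\ge0$ with
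$$\lambda/(2\Lambda)<2^m\le\lambda/\Lambda.$$
The ratio $\lambda/\Lambda$ at least doubles with each level, so the integers $m(h)$ are distinct. Let $n$ be a large power of two. By Fischer's inequality we may treat the blocks of $2^m$ observations separately.

On a block of flatness $\beta$, put the origin at its first point and the first axis along its chord. Its points $(x,y)$ satisfy $|k_1x|\le\lambda$ and $|k_2y|\le\beta\lambda$ throughout the band. Set
$$g=\log(e/\beta)\in[1,\infty],\qquad j_1=8\lambda,\qquad j_2=1+\lfloor8\lambda/g\rfloor.$$
Replace $e^{\mathrm ik_1x}$ and $e^{\mathrm ik_2y}$ by their first $j_1$ and $j_2$ Taylor terms. The first error is at most $(e/8)^{8\lambda}\le e^{-4\lambda}$. The second is zero if $\beta=0$. Otherwise it is at most $(e\beta\lambda/j_2)^{j_2}\le e^{-4\lambda}$, because $e\beta\lambda/j_2\le ge^{2-g}/8\le e^{-g/2}$. The product has error at most $3e^{-4\lambda}$.

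Let $G$ be $s$ times the band's covariance on the block. It is the Gram matrix of the functions $k\mapsto e^{\mathrm i(k_1x+k_2y)}$ under $s$ times the band's spectral measure. So $G\preceq2G_1+2G_2$, where $G_1$ and $G_2$ are the Gram matrices of the polynomials and of the errors. These satisfy
$$\operatorname{rank}G_1\le j_1j_2,\qquad\operatorname{tr}G_1\le4\lambda e^{2\lambda},\qquad\operatorname{tr}G_2\le9\lambda e^{-6\lambda}.$$
It follows that $\log\det(I+G)\le C\lambda^2(1+\lambda/g)$. There are at most $2n\Lambda/\lambda$ blocks, so the band contributes at most
$$Cn\big(2^h\Lambda_h+a_h\cdot\operatorname{mean}(1/g)\big).\tag{7}$$

On the line $1/g=0$. Eqs. (5) and (7) then give $R_{\rm line}\le CJ$, on letting $n\to\infty$ and then $h_0\to\infty$.

For a general route, write $\bar\beta=\bar\beta_{m(h)}$. At most a fraction $\bar\beta$ of the blocks have $\beta>\bar\beta^{1/2}$, so
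$$\operatorname{mean}(1/g)\le\bar\beta+\frac1{\log(e/\bar\beta^{1/2})}\le\frac3{\log(e/\bar\beta)}.$$
By Lemma 2, the $i$-th largest of the numbers $\bar\beta_{m(h)}$ is at most $\min(1,\sqrt{12/i})$. The $i$-th largest coefficient of an $a_h$ in (7) is thus at most $Cn/\log(1+i)$. The rearrangement inequality and the same limits give $R_\star\le C(J+H)$.

**Lower bound.** Fly the route of Sec. 4.2 until it has advanced a distance $Y$ along the axis.

In one tour, at most $4^d$ moves join points that first differ in digit pair $d$. Each has length at most $2\cdot5^{-d}\varepsilon L$. The tour, including its return, therefore has length at most $9\varepsilon L$. With repeated observations and rounding to whole steps, it adds at most $10\varepsilon L+3j^2$ steps. Per unit of advance this is at most $10\varepsilon+\lambda\Lambda$. Since $\sum_i(1+i)^{-2}<1$ and $\sum_h2^h\Lambda_h<2$, the route has at most $13Y+O(1)$ points.

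For one level, the tours visit $j^2\lfloor Y/L\rfloor$ distinct points. Repeating every point a given number of times multiplies the nonzero covariance eigenvalues by that number. By Lemma 3 and Cauchy interlacing, $sK_\gamma$ has at least $j^2\lfloor Y/L\rfloor$ eigenvalues no smaller than
$$\frac{\varepsilon L}{j^2}\,sf(\Lambda)\Lambda^2\Big(\frac\varepsilon{100}\Big)^{4j}=\frac\varepsilon j\,e^\lambda\Big(\frac\varepsilon{100}\Big)^{4j}\ge e^\lambda\Big(\frac\varepsilon{100}\Big)^{5j}\ge e^{\lambda/2}.$$
The last step uses $\log(100/\varepsilon)\le9\log(1+i)$ and the choice of $j$.

The intervals $(\lambda/4,\lambda/2]$ of different levels are disjoint. Summing over the chosen levels therefore counts no information twice:
$$2\mathcal I(\gamma)\ge\int_0^\infty\#\{\text{eigenvalues of }sK_\gamma\text{ that are}\ge e^v\}\,dv\ge\sum\frac\lambda4\,j^2\lfloor Y/L\rfloor.$$
We have $\lambda j^2/L\ge c\,a_h/\log(1+i)$. Let $Y\to\infty$, and then exhaust the active levels. This shows that $R_\star$ is at least $c$ times their share of $H$.

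An inactive level has $a_h/\log(1+i)\le90\cdot2^h\Lambda_h$. By (5), these levels contribute at most $720J$ to $H$. Together with (6), this gives $R_\star\ge c(J+H)$. The last assertion follows from Thm. 1. ∎

At a level $\lambda$, a line resolves about $\Lambda$ coefficients per unit length, each worth about $\lambda$ nats. Excursions multiply the number of coefficients by up to order $\lambda$. The factor $1/\log(1+i)$ is the cost of sharing one flatness budget among the levels.

### 5.3 When Straight Flight Is Exactly Optimal

**Theorem 3 (Two regimes with no gain in rate).** *Suppose that one of the following holds.*

*(i) Rough terrain: $K$ is completely monotone, that is, a mixture of the functions $e^{-\omega r}$, and $s>0$ is arbitrary.*

*(ii) Stale map: $\sum_{k\ge1}k^3K(k)<\infty$ and $s\le s_0$, for a suitable $s_0=s_0(K)>0$.*

*Then $\mathcal I_n^\star=\mathcal I_n^{\rm line}$ for every $n$, so $R_\star$ is given by Eq. (1). Moreover,*
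$$0\le T_{\rm line}-T_\star=O\big(\sqrt{\log N}\,\log\log N\big).$$

*Proof.* Let $A=I+s(K(|t-t'|))_{t,t'\le n}$ and $G=I-A^{-1}$. For any route, put
$$E_{tt'}=K(|\gamma_t-\gamma_{t'}|)-K(|t-t'|)\ge0.$$
The diagonal of $E$ vanishes. Concavity of $\log\det$ gives
$$\mathcal I(\gamma)-\mathcal I_n^{\rm line}\le\frac s2\operatorname{tr}(A^{-1}E)=-s\sum_{t<t'}G_{tt'}E_{tt'}.\tag{8}$$

**Case (i).** We show that $G$ has nonnegative entries, by the classical interlacing argument for Stieltjes functions. By approximation, take $K$ to be a finite mixture of exponentials. With $x=2-2\cos\theta$, the symbol of the doubly infinite version of $A$ is
$$\varphi(x)=1+\sum_l\frac{c_l}{x+b_l},\qquad b_l,c_l>0.$$
This function is strictly decreasing on each interval of its domain. It has one zero between each two consecutive poles and one to the left of them all. Therefore
$$\frac1{\varphi(x)}=1-\sum_l\frac{c_l'}{x+b_l'},\qquad b_l',c_l'>0.$$
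Expanding $1/(x+b_l')$ in powers of $2\cos\theta$ shows that its Fourier coefficients are nonnegative. The infinite inverse is thus $I-B$, with $B$ entrywise nonnegative and $\|B\|=\max_{[0,4]}(1-1/\varphi)<1$.

Let $U=\{1,\dots,n\}$ and $V=\mathbb Z\setminus U$. The Schur complement formula gives
$$G=B_{UU}+B_{UV}\sum_{m\ge0}B_{VV}^m\,B_{VU},$$
which is entrywise nonnegative. So (8) is at most zero.

**Case (ii).** Constants here may depend on $K$. Let $W=\sum_{k\in\mathbb Z}(1+|k|)^3K(|k|)$. The weight is submultiplicative, so for $sW\le1/2$ the Neumann series gives
$$|G_{tt'}-sK(|t-t'|)|\le\psi(t-t'),\qquad\sum_k(1+|k|)^3\psi(k)\le2s^2W^2.$$
For small $s$, we get $G_{t,t+1}\ge0$ and $G_{t,t+2}\ge sK(2)/2$. At every lag, $G_{t,t+k}\ge-\psi(k)$.

Put $v_t=\gamma_{t+1}-\gamma_t$ and $\kappa_t=2-|v_t+v_{t+1}|$. Since $K$ decreases and $K'<0$ on $[1,2]$, we have $E_{t,t+2}\ge c\kappa_t$.

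Consider a window of $k\ge3$ steps starting at $t$, and let $\kappa=\kappa_t+\dots+\kappa_{t+k-2}$. Each step in it has $1-|v_l|^2\le2\kappa$. The parallelogram law gives $|v_l-v_{l+1}|^2\le4\kappa_l$, so any two steps in it have $|v_l-v_{l'}|^2\le4k\kappa$. Hence $1-v_l\cdot v_{l'}\le4k\kappa$. Since $0\le K\le1$ and $|K'|\le1$ on $[1,\infty)$,
$$E_{t,t+k}\le k-|\gamma_{t+k}-\gamma_t|\le\frac1k\sum_{l,l'}(1-v_l\cdot v_{l'})\le4k^2\kappa.$$
Each $\kappa_l$ occurs in at most $k$ such windows. Thus $\sum_{t<t'}G_{tt'}E_{tt'}\ge(cs-Cs^2)\sum_l\kappa_l$, and (8) is at most zero for small $s$.

**Times.** On the line, the increments of $\mathcal I_n^{\rm line}$ are half the logarithms of one-step prediction variances. They decrease to $R_{\rm line}$. Apply Thm. 1 at horizons a sufficiently large multiple of $w$ below and above the first $n$ with $\mathcal I_n^{\rm line}\ge\log N$. ∎

## 6. Terrain Models and Results

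We now evaluate the speedup $R_\star/R_{\rm line}$ for two standard families with length scale $\ell$. The Matérn covariance of smoothness $\nu$ is proportional to $(r/\ell)^\nu\mathsf K_\nu(r/\ell)$, where $\mathsf K_\nu$ is the modified Bessel function. The squared-exponential covariance is $e^{-r^2/(2\ell^2)}$.

**Corollary 1 (Smoothness and the value of a detour).**

*(i) For Matérn terrain, $R_\star=R_{\rm line}$ for all $\ell,s>0$ if and only if $\nu\le1/2$.*

*(ii) For Matérn terrain with $\nu\ge1$, $s\le1$ and $\ell\ge\ell_0(\nu,s)$, we have $R_\star/R_{\rm line}\asymp\nu$.*

*(iii) For squared-exponential terrain with $s\le1$ and $s\ell$ sufficiently large,*
$$R_{\rm line}\asymp\frac{\log^{3/2}(s\ell)}\ell,\qquad R_\star\asymp\frac{\log^{5/2}(s\ell)}\ell.$$

*Proof.* (i) For $\nu=1/2$ the covariance is exponential. For $\nu<1/2$ it is proportional to $\int_1^\infty e^{-r\omega/\ell}(\omega^2-1)^{-\nu-1/2}d\omega$. In both cases Thm. 3(i) applies.

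Let $\nu>1/2$, let $\ell\to0$, and put $\rho=K(1)$. The asymptotic $K(r)\sim c_\nu(r/\ell)^{\nu-1/2}e^{-r/\ell}$ gives $K(2)=o(\rho^2)$. It also gives $K(r)\le\rho^{0.9r}$ for all $r\ge1$ once $\ell$ is small. Choose $d<2$ with $K(d)=\rho^2$, and note that $d\to2$. Take the zigzag with unit steps and $|\gamma_{t+2}-\gamma_t|=d$. Its points at lag $k$ are at least $kd/2$ apart, so its covariances at lags $k\ge3$ are at most $\rho^{0.8k}$.

The matrix $B=(\rho^{|t-t'|})$ has a tridiagonal inverse. For both the line and the zigzag, $E=K_\gamma-B$ vanishes at lags 0 and 1, so $\operatorname{tr}(B^{-1}E)=0$. Also $\|E\|=O(\rho^2)$ and $\|B-I\|=O(\rho)$. Uniformly in $n$,
$$\log\det K_\gamma=\log\det B-(\tfrac12+o(1))\|E\|_{\rm F}^2.$$
For the line, lag 2 gives $\|E\|_{\rm F}^2\ge(2-o(1))\rho^4(n-2)$. For the zigzag, lag 2 vanishes and $\|E\|_{\rm F}^2=O(\rho^{4.8}n)$. For a fixed small $\ell$, the zigzag therefore wins by a positive amount per step. Since
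$$2\mathcal I(\gamma)=n\log s+\log\det K_\gamma+O(n/s),$$
we get $R_\star>R_{\rm line}$ for large $s$.

For the remaining parts, note that $\max_ha_h\le H\log2\le\sum_ha_h$.

(ii) Here $F(k)=2\nu\ell^2k(1+\ell^2k^2)^{-\nu-1}$. Put $p=2\nu+1$ and $k_0=(2\nu s\ell^{-2\nu})^{1/p}$. Then $sF(k_0x)\le x^{-p}$, with pointwise convergence to $x^{-p}$ as $\ell\to\infty$. By dominated convergence,
$$J/k_0\to\int_0^\infty\log(1+x^{-p})\,dx\asymp p.$$
Also $\Lambda_h/k_0\le e^{-2^h/p}$, with convergence to this value for each $h$. Both the maximum and the sum of $4^he^{-2^h/p}$ are of order $p^2$. So $H\asymp p^2k_0$, and Thm. 2 applies.

(iii) Put $A=\log(s\ell)$ and $v=k\ell$. Then $sF=e^Ave^{-v^2/2}$. This is at most $e^{A-v^2/4}$ everywhere and at least $e^{A/2}$ on $1\le v\le\sqrt A$. Hence $J\asymp A^{3/2}/\ell$. Moreover, $\Lambda_h$ vanishes for $2^h>A$, never exceeds $2\sqrt A/\ell$, and is at least $\sqrt A/\ell$ for $2^h\le A/2$. So $H\asymp A^{5/2}/\ell$. ∎

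**The distribution of the margin does not predict the speedup.** With the calibrated likelihood, the margin of [1] is
$$D(p,\Delta)=\tfrac s2\big(M(p)-M(p+\Delta)\big)^2.$$
As $|\Delta|\to\infty$, its law tends to that of $s\chi_1^2$ for every covariance considered here. At a fixed $s\le1$, the speedup is nevertheless exactly 1 on exponential terrain and of order $\log\ell$ on squared-exponential terrain with large $\ell$.

## 7. Further Analyses: Ablating the Planner's Map

On non-Gaussian terrain, feedback can help, since a vehicle that sees a coastline can follow it. One part of Thm. 1 survives. To obtain a coarse fix, the vehicle gains little from consulting the map while steering.

**Protocol.** Let $M$ be a stationary random field on $\mathbb Z^2$ whose restrictions to sets more than $r$ apart are independent, for an integer $r\ge1$. Actions and observations come from fixed finite sets. Given $M$, the start $x$, the history and the current action, we assume that:

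- the law of observation $t$ depends on $(M,x)$ only through $M(x+\cdot)$ on the disc of radius $rt$;
- this law gives each symbol probability at least $e^{-B}$.

Hidden bounded motion errors fit this description once they are integrated out. So does a fixed world obtained by local random changes to $M$. A *coarse fix* after $n$ steps is an estimate within $b=3rn$ of the start.

**Theorem 4 (Steering by a decoy map).** *Let $\Omega,\Omega'\subset\mathbb Z^2$ be finite and nonempty, with $|\Omega'|\le|\Omega|/n^{12}$. Suppose a policy obtains a coarse fix with probability $P_0$ from a uniform start in $\Omega$. Give its steering rule an independent copy of $M$, and use the true map only in a final threshold test. This obtains a coarse fix with probability at least $P_0-C/n$ from a uniform start in $\Omega'$. The constant $C$ depends only on $r$, $B$ and the alphabet sizes.*

*Proof.* Take the policy to be deterministic and $n$ to be large. For a history $y$ of length $t$, let $p_x(y)$ be the product of its conditional observation probabilities. Put
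$$q(y)=\mathbb E_Mp_x(y),\qquad\iota_t(x)=\log\frac{p_x(y)}{q(y)}.$$
The conditional probabilities of $q$ are also at least $e^{-B}$, so each increment of $\iota_t$ is at most $B$.

Let $N=|\Omega|$, $u=\log(N/n^{10})$ and $\tau(x)=\min\{t:\iota_t(x)\ge u\}$. As in Eq. (4), a coarse fix with $\iota_n(X)<u$ has probability at most $9b^2e^u/N$. Hence
$$\mathbb P(\tau(X)\le n)\ge P_0-C/n.\tag{9}$$

For a fixed history $y$ of length $t\le n$, set
$$\Phi_y=\frac1N\sum_{x\in\Omega}e^{\iota_t(x)}\mathbf 1\{\tau(x)=t\}.$$
The summands lie in $[0,e^{u+B}]$ and have mean at most one. Within each of the $b^2$ residue classes modulo $b$, they are independent. Apply Bernstein's inequality to each class, with deviation $N/(n^2b^2)$ and variance at most $Ne^{u+B}$:
$$\mathbb P(\Phi_y>\mathbb E\Phi_y+n^{-2})\le b^2\exp\Big(-\frac{cN}{n^4b^4e^u}\Big)\le b^2e^{-c'n^2}.$$
There are $e^{O(n)}$ histories. With probability $1-O(1/n)$, the map therefore satisfies $\Phi_y\le\mathbb E\Phi_y+n^{-2}$ for all of them.

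For such a map, sum over the histories of length at most $n$ that are consistent with the policy. Their $q$-mass is one at each length, so
$$\mathbb P(\tau(X)\le n\mid M)=\sum_yq(y)\Phi_y\le\sum_yq(y)\,\mathbb E\Phi_y+\frac1n.$$
The last sum is the probability of $\tau(X)\le n$ when the policy steers by $M$ but flies over, and is scored against, an independent map. By stationarity it does not depend on the set of starts. With (9), the decoy experiment on $\Omega'$ has $\mathbb P(\tau(X)\le n)\ge P_0-C/n$.

In that experiment $e^{-\iota_t(X)}$ is a martingale, given the start and both maps. Optional stopping and Markov's inequality give
$$\mathbb P\big(\tau(X)\le n,\ \iota_n(X)<u-\log n\big)\le1/n.$$
Output any $x\in\Omega'$ with $\iota_n(x)\ge u-\log n$. Given $X$, if $|x-X|>b$, the true map near $x$ is independent of the history, so $\mathbb Ee^{\iota_n(x)}=1$. The probability that some such $x$ passes is at most $|\Omega'|\,ne^{-u}\le1/n$. ∎

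When the number of resolvable starts is exponential in $n$, the factor $n^{12}$ leaves the exponent unchanged. A detour can raise that exponent by using the camera and the statistics of the terrain. Knowing the particular map raises it no further.

## 8. Conclusion

On isotropic Gaussian maps, active localization has a capacity, and fixed routes attain it. For $s\le1$, the spectrum determines that capacity within absolute constants. Straight flight is rate-optimal on rough terrain, and on sufficiently stale maps whose correlations decay quickly. On smooth terrain, Cantor excursions can be faster by an arbitrarily large factor. For this class of maps, these results answer the question about sharply varying margins left open in [1].

**Limitations.** Thms. 1–3 assume a scalar descriptor, independent frame noise, exact motion, grid starts and no obstacles. They measure time to a global fix rather than total distance to a goal. Their passive baseline is a fixed heading, not the posterior-mean controller of [1]. Outside the regimes of Thm. 3, $R_\star$ is evaluated only up to constants, which we have not optimized. Thm. 4 allows motion noise and persistent change, but gives a coarse fix and no formula for the rate. We report no experiments.
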